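# The Risk Price of Simultaneously Near-Optimal Early Termination for Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Early termination trades the cost of a vector search against its risk, the probability that the answer is not exact. Zhang, Li, Zheng and Sun recently certified that their rule, CaST, has nearly the least *mean* cost among monotone rules of risk $\varepsilon$ on their main workloads. We ask how far such a guarantee can extend beyond the mean. For a known query distribution and checkpoints at fixed visit counts, we determine the worst-case risk that one rule needs to be near-optimal in many cost statistics at once.

Some monotone rule of risk at most $\sqrt{8\varepsilon}$ matches every monotone rule of risk $\varepsilon$ at every percentile. The constant $\sqrt8$ is optimal as $\varepsilon\to0$, and when the horizon is unrestricted, no finite slowdown lowers it. For all $L_p$ norms of the cost and risk $A\varepsilon$, with $A$ fixed strictly between integers $m\ge1$ and $m+1$, the best slowdown is $\Theta(\varepsilon^{-1/(2m^2)})$. We find this exponent for every set of values of $p$. The lower bounds use plain nearest-neighbor search and hold for every rule that reads the search trajectory, monotone or not.

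## I. Introduction

A graph search for nearest neighbors must decide when to stop without knowing whether its answer is final. Zhang, Li, Zheng and Sun [1] minimize the mean number of visits over a class of monotone stopping rules, subject to a risk of at most $\varepsilon$. They also bound the optimum of the class from below. On their two main datasets, this places their rule within a factor 1.132 of the optimum at risk levels from 0.03 to 0.10.

A search service is also judged by its median and its tail, and the measurements in [1] show a conflict among these statistics. On arXiv, CaST has the lowest mean latency, but its 99th percentile is 3,417 µs, against 1,811 µs for a calibrated list size. Another baseline has a lower median. One would like a single rule that is close to the class optimum in all of these statistics, perhaps at a slightly larger risk.

The difficulty is that each statistic spends the risk on different queries. The median gains from stopping typical queries early, and a high moment gains from stopping rare long ones. Running one optimal rule per statistic, and stopping when any of them stops, serves them all, but their risks may add up. The question is how much of this risk can be shared.

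Existing work does not settle the question. Optimality certificates for stopping rules concern the mean [1], [5]. Work on simultaneous approximation combines solutions for a fine grid of objectives [7]–[10], and for moments such a grid turns out to be wasteful.

We use two ideas. For percentiles, we combine the optimal rules at a randomly shifted quadratic grid of levels, and close the remaining gaps with a random budget. For moments, the logarithm of an $L_p$ norm is convex in $1/p$, although the logarithm of the class optimum need not be. Choosing which moments to optimize then becomes a problem of piercing intervals, and the obstructions to piercing are exactly the hard workloads.

**Table I.** Worst-case risk needed to stay within a fixed factor $\rho>1$ of the optimum at risk $\varepsilon$ in every statistic of a family, as $\varepsilon\to0$. The horizon is unrestricted.

| Statistics of the cost | Necessary and sufficient risk |
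|---|---|
| $d$ fixed percentiles | $d\varepsilon$ |
| All $L_p$ norms, integer $p$ | $\Theta(\varepsilon\log^{1/3}(1/\varepsilon))$ |
| All $L_p$ norms, real $p\ge1$ | $\Theta(\varepsilon\log^{1/2}(1/\varepsilon))$ |
| All tail means | $\Theta(\varepsilon\log(1/\varepsilon))$ |
| All percentiles | $(1+o(1))\sqrt{8\varepsilon}$ |

We make three contributions, summarized in Table I.

- **Percentiles.** At equal risk, the mean and a single percentile can conflict by an unbounded factor. Risk $\sqrt{8\varepsilon}$ removes every conflict, and asymptotically no less will do (Proposition 1 and Theorem 1).
- **Moments.** For every set of $L_p$ norms and every fixed noninteger risk multiple $A>1$, we determine the best slowdown up to a constant factor. Its exponent changes only when $A$ crosses an integer (Theorem 2).
- **A consequence for clustering.** The same argument gives tight bounds on the number of centers needed to compete with the best $k\ge2$ centers in all $\ell_p$ norms at once (Corollary 2).

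These are worst-case statements about query distributions. They do not contradict the guarantees of [1], and they do not measure the conflict on its datasets.

## II. Related Work

*Early termination and its guarantees.* LAET [2] and DARTH [3] learn when a vector search can stop, and Learn-then-Test [4] calibrates a rule to a risk target. Our model and rule class come from [1], which is the closest work. Wu and Rus [5] study which lower bounds on the optimal expected cost can be certified from samples. Our obstacles remain when the distribution is known. Dinitz et al. [6] add tail constraints to ski rental, where the tail is that of the competitive ratio.

*Simultaneous approximation.* Combining the solutions of several objectives goes back at least to Kumar and Kleinberg [7] and to Goel and Meyerson [8]. Our upper bound for tail means is the geometric-grid argument of [8] with a cap added, and we include it for comparison. For clustering $n$ clients, $O(k\log n)$ centers suffice for a constant ratio in all symmetric monotone norms [7], [8], [10].

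*All $L_p$ norms.* Golovin, Gupta, Kumar and Tangwongsan [9] sample a set of representative $L_p$ norms. For fixed $k$, we recall their clustering bounds as $O(\log n)$ centers for real $p$, $O(\log^{1/2}n)$ for integer $p$, and a lower bound of order $\log^{1/3}n$. We have not rechecked these statements against their text, and no proof below uses them. The idea of hard instances with ever smaller groups at ever larger distances belongs to this line of work. We choose the norms according to the instance, which makes the upper and lower exponents equal.

*Convex approximation.* An error of order $m^{-2}$ is classical for approximating a convex function from $m$ points [11]. Lemma 3 is a one-sided relative for an arbitrary function on an arbitrary finite set.

## III. Problem Formulation

### A. Workloads and rules

We recall the model of [1]. A search for a random query may stop at checkpoints $0,\dots,J-1$, placed at positive visit counts $g_0<\dots<g_{J-1}$. The last count is the *horizon*. The *trajectory* of the search is the sequence of visited items and their distances to the query. Let $Y$ be the first checkpoint at which the answer is exact, with $Y=\infty$ if there is none. The answer stays exact afterwards.

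A *rule* is a possibly randomized stopping time $T\le J-1$ of the trajectory. It does not read the query vector itself. Its cost is $g_T$ and its risk is $R(T)=\mathbb P(T<Y)$.

The *interface* at checkpoint $j$ is $z_j=(b_j,a_j)$. Here $b_j$ is the bucket of the running minimum of a score, and the flag $a_j$ says that the answer is full. Along a trajectory, $b_j$ never rises and $a_j$ never falls.

A *monotone rule* is given by numbers $f_j(b,a)\in[0,1]$ that are nondecreasing in $j$ and $a$ and nonincreasing in $b$, with $f_{J-1}\equiv1$. It stops so that
$$\mathbb P(T\le j\mid\text{query})=f_j(z_j).$$
The deterministic monotone rules are the *staircases*, which stop once $b_j$ is at most a threshold that is nondecreasing in $j$ and $a$. The class $\mathcal M$ of monotone rules is a compact polytope, on which the risk and the law of $T$ are affine.

A *workload* consists of the search, the query distribution, the checkpoints and the interface. We consider only workloads in which some rule has risk at most $\varepsilon$, and we take $0<\varepsilon<1/2$.

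We charge exactly $g_j$ visits at checkpoint $j$. In [1], a checkpoint can overshoot by the maximum degree $\Delta$. If no search ends before the last checkpoint, this multiplies our upper bounds on the slowdown by at most $1+\Delta/g_0$. Our hard workloads have no overshoot.

### B. Statistics and slowdown

For a random cost $Z$, we consider percentiles, norms and tail means:
$$Q_\tau(Z)=\min\{x:\mathbb P(Z\le x)\ge\tau\},\qquad \|Z\|_p=(\mathbb E Z^p)^{1/p},\qquad \mathrm{TM}_\alpha(Z)=\frac1\alpha\int_{1-\alpha}^1Q_\tau(Z)\,d\tau .$$
Here $\tau,\alpha\in(0,1]$, $p\in[1,\infty]$ and $\|Z\|_\infty=Q_1(Z)$. For such a statistic $N$, let
$$\mathrm{OPT}_N=\min\{N(g_T):T\in\mathcal M,\ R(T)\le\varepsilon\}.$$
Each statistic has closed sublevel sets in $\mathcal M$, so the minimum is attained.

**Definition 1 (Slowdown).** The *slowdown* of a rule $T$ over a family $\mathcal N$ of statistics is $\sup_{N\in\mathcal N}N(g_T)/\mathrm{OPT}_N$. We write $\Psi_{\mathcal N}(\varepsilon,A)$ for the supremum, over workloads, of the least slowdown of a monotone rule with risk at most $A\varepsilon$.

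The benchmark always has risk $\varepsilon$, and it may use a different rule for each statistic.

### C. Combining rules and building workloads

Apart from compactness, the upper bounds use only the following properties of the class.

**Lemma 1 (Closure).** The class $\mathcal M$ is closed under mixtures and contains every random budget that is independent of the query. If $T,T'\in\mathcal M$ use independent draws, then $\min(T,T')\in\mathcal M$ and
$$R(\min(T,T'))\le R(T)+\min\{R(T'),\ \mathbb P(T'<T)\}.$$

*Proof.* A mixture averages the tables $f$, a budget has a table that depends only on $j$, and the minimum has the table $1-(1-f)(1-f')$. All of these are monotone. If the minimum fails and $T$ does not, then $T'$ fails and $T'<T$. ∎

All our hard workloads come from one construction. The search finds a good item, and a better one may still lie ahead.

**Lemma 2 (Path workloads).** Fix any checkpoints and any random pair of integers $0\le I\le Y\le J-1$. There is an unconstrained 1-nearest-neighbor workload with the following properties.

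(a) The answer becomes exact at checkpoint $Y$.

(b) The trajectory shows a *first hit* at checkpoint $I$, a *second hit* at checkpoint $Y$ if $Y>I$, and nothing else that depends on the query.

(c) For each $i$, the following two rules are monotone. The rule $E_i$ stops at $i$ if $I=i$, and at $\min(I+1,J-1)$ otherwise. The rule $W_i$ stops at $i$ if $I\le i$, and at $J-1$ otherwise.

*Proof.* Let $H=g_{J-1}$. The items are the unit vectors $e_1,\dots,e_H$ of $\mathbb R^{H+1}$, joined in a path with entry point $e_1$. The query is
$$\tfrac13e_{g_I}+\tfrac23\mathbf 1\{Y>I\}\,e_{g_Y}+ce_{H+1},$$
where $c\ge0$ gives it unit norm. Index the items so that ties favor those later on the path. The newest item is then always among the three nearest visited ones. Best-first search with a list of at least three entries therefore walks the whole path, one visit at a time. All items other than the hits are orthogonal to the query, which gives (a) and (b).

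Let the score be $1$ before the first hit and $I/J$ from then on. Choose the buckets so that $b_j=J$ for $j<I$ and $b_j=I$ for $j\ge I$. Before the last checkpoint, $E_i$ has threshold $i$ at checkpoint $i$ and $j-1$ at every other checkpoint $j$. The rule $W_i$ has threshold $-1$ before checkpoint $i$ and $i$ from then on. Both sequences are nondecreasing. ∎

We call $I$ the *type* of the query.

## IV. Percentiles

### A. A few statistics

The first proposition shows that a guarantee for the mean cannot in general be extended, at the same risk, to even one percentile. It also shows that well-separated percentiles can share no risk.

**Proposition 1 (Fixed percentiles).** Let $\rho\ge1$.

(a) If $\varepsilon<\tau<1$, there is a workload with three checkpoints on which every rule of risk at most $\varepsilon$ has slowdown above $\rho$ over the mean and $Q_\tau$.

(b) Let $0=\tau_0<\tau_1<\dots<\tau_d<1$, put $\mu_i=\tau_{i+1}-\tau_i$, and assume $\varepsilon\sum_{i<d}1/\mu_i\le1$. Every workload has a monotone rule with risk at most $d\varepsilon$ and slowdown at most 1 over $Q_{\tau_1},\dots,Q_{\tau_d}$. On some workload, every rule with slowdown at most $\rho$ has risk at least $d\varepsilon$.

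*Proof.* For (a), let types 0 and 1 have probabilities $\tau$ and $1-\tau$. Let
$$\mathbb P(I=0,Y=1)=\varepsilon,\qquad \mathbb P(I=1,Y=2)=\min(\varepsilon,1-\tau),$$
and let $Y=I$ otherwise. Both $E_0$ and $E_1$ have risk at most $\varepsilon$. The first has $Q_\tau=g_0$ and the second has mean $g_1$.

A rule with $Q_\tau<g_1$ stops at checkpoint 0 with probability at least $\tau$. Such a stop fails with conditional probability $\varepsilon/\tau<1$ on type 0 and always on type 1. A rule of risk at most $\varepsilon$ must therefore stop there on exactly type 0, which uses all of its risk. It must then run type 1 to the end, so its mean is at least $(1-\tau)g_2$. Every rule of risk at most $\varepsilon$ thus has slowdown at least $\min\{g_1/g_0,\ (1-\tau)g_2/g_1\}$, which exceeds $\rho$ for suitable checkpoints.

For (b), the minimum of the $d$ optimal rules gives the upper bound. For the lower bound, let $\mathbb P(I=i)=\mu_i$ and $\mathbb P(I=i,Y=i+1)=\varepsilon$ for $i<d$. Give the remaining probability to type $d$, and let $Y=I$ otherwise. Take $d+1$ checkpoints with $g_{i+1}>\rho g_i$.

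For $i<d$, the rule $E_i$ has risk $\varepsilon$ and $Q_{\tau_{i+1}}\le g_i$. A rule $T$ with slowdown at most $\rho$ therefore has $\mathbb P(T\le i)\ge\mathbb P(I\le i)$. Put $\pi=\mathbb P(T<I)$. The inclusion
$$\{T\le i\}\subseteq\{I<i\}\cup\{T=I=i\}\cup\{T<I\}$$
gives $\mathbb P(T=I=i)\ge\mu_i-\pi$. By Lemma 2(b), the event $\{T=i\}$ is independent of $Y$ given $I=i$. Hence
$$R(T)\ge\pi+\sum_{i<d}\frac{\varepsilon}{\mu_i}(\mu_i-\pi)\ge d\varepsilon.\qquad∎$$

Part (b) applies within the parameter range of [1]. Take $\varepsilon=0.05$ and checkpoints at 64, 512, 4,096 and 32,768 visits. On the resulting workload, every rule of risk below 0.15 costs at least eight times the class optimum at the 50th, 90th or 99th percentile.

### B. The whole distribution

When the percentiles are dense, it becomes cheaper to optimize only some of them and to abandon a few queries at random. The next theorem finds the exact balance.

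**Theorem 1 (All percentiles).**

(a) Every workload has a rule $T\in\mathcal M$ with $R(T)\le\sqrt{8\varepsilon}$ such that $\mathbb P(T>j)\le\mathbb P(T'>j)$ for every $j$ and every $T'\in\mathcal M$ of risk at most $\varepsilon$. In particular, $T$ has slowdown at most 1 over all percentiles, norms and tail means.

(b) For every $\rho\ge1$, there is a workload on which every rule with slowdown at most $\rho$ over all percentiles has risk at least $(1-o(1))\sqrt{8\varepsilon}$. The $o(1)$ term tends to zero with $\varepsilon$ and does not depend on $\rho$.

*Proof of (a).* Let $T_j$ minimize $\mathbb P(T>j)$ among monotone rules of risk at most $\varepsilon$, and let $v_j$ be the minimum. Then $v_{J-1}=0$. Put $h=\sqrt{\varepsilon/2}$.

*The grid.* Draw $\xi$ uniformly from $[0,1)$ and let $x_i=(i+\xi)h$ for integers $i\ge0$. For each $x_i<1$, let $j(i)$ be the first $j$ with $v_j\le x_i^2$. Let $T^0$ be the minimum of the rules $T_{j(i)}$. The expected number of grid points below 1 is $1/h$, so Lemma 1 gives $T^0\in\mathcal M$ and $R(T^0)\le\varepsilon/h$.

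Fix $j$, and let $x_i$ be the first grid point that is at least $\sqrt{v_j}$. If $x_i<1$, then $j(i)\le j$, and so $\mathbb P(T^0>j\mid\xi)\le x_i^2$. This bound is trivial if $x_i\ge1$. Since $x_i-\sqrt{v_j}$ is uniform on $[0,h)$,
$$S_j:=\mathbb P(T^0>j)\le v_j+h\sqrt{v_j}+h^2/3 .$$
The positive root $y$ of $y^2-hy=v_j$ is at least $\sqrt{v_j}+h/2$. Hence $y^2=v_j+hy\ge S_j$, and therefore
$$S_j-h\sqrt{S_j}\le v_j. \tag{1}$$

*The budget.* Draw an independent $\zeta$ uniformly from $(0,1]$. Let $D$ be the first $j$ with $S_j\le h^2/\zeta^2$, and let $T=\min(T^0,D)$. The sequence $S_j$ is deterministic and nonincreasing. Thus $D$ is independent of $T^0$, and $\mathbb P(D>j)=(1-h/\sqrt{S_j})_+$ whenever $S_j>0$. By (1),
$$\mathbb P(T>j)=\big(S_j-h\sqrt{S_j}\big)_+\le v_j .$$
The budget adds risk at most
$$\mathbb P(D<T^0)=\mathbb E S_D\le\mathbb E\min(1,h^2/\zeta^2)=2h-h^2 .$$
So $R(T)\le\varepsilon/h+2h=\sqrt{8\varepsilon}$. ∎

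*Proof of (b).* Fix integers $M,\Lambda\ge2$ and put
$$K=\lceil Me^{\Lambda}\rceil,\qquad h=\sqrt{2\varepsilon}/M,\qquad n=\lfloor\Lambda/h\rfloor,\qquad \eta=hK .$$
Take $\varepsilon$ so small that $hK^2\le1$. Then $h\le\eta\le1/2$.

*The workload.* Let $\mathbb P(I=i)=h(1-h)^i$ for $i<n$, and give the remaining probability to type $n$. Put $\nu_n=0$ and
$$y_i=M(1-h)^{-i/2},\qquad \nu_i=\lfloor y_i\rfloor-1\qquad(i<n).$$
Since $(1-h)^{-1/2}\le e^h$, we have $y_i\le K$. Given $I=i$, let $Y-i$ take each of the values $1,\dots,\nu_i$ with probability $h$, and the value 0 otherwise. For integers $a\ge0$,
$$\mathbb P(Y>i+a\mid I=i)=h(\nu_i-a)_+ . \tag{2}$$
Apply Lemma 2 with $J=n+K+1$ and $g_{j+1}>\rho g_j$.

*The benchmarks.* By (2), the rule $W_j$ has risk
$$R(W_j)=\sum_{i\le j}\mathbb P(I=i)\,h\big(\nu_i-(j-i)\big)_+ .$$
Let $j<n$. Every nonzero term has $j-i\le K$, and $\nu_i\le\nu_j\le y_j-1$. Therefore
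$$R(W_j)\le h^2(1-h)^{j-K}\,\frac{y_j(y_j-1)}2=\varepsilon\,\frac{1-1/y_j}{(1-h)^K}\le\varepsilon .$$
The last step uses $(1-h)^K\ge1-hK\ge1-1/K\ge1-1/y_j$. Also $R(W_n)\le R(W_{n-1})$, because $\nu_n=0$.

Let $T$ have slowdown at most $\rho$. For each $j\le n$, comparison with $W_j$ at the level $\tau=\mathbb P(I\le j)$ gives $Q_\tau(g_T)<g_{j+1}$. Thus $\mathbb P(T\le j)\ge\mathbb P(I\le j)$. It follows that $\mathbb ET\le\mathbb EI$, or equivalently
$$\mathbb E(T-I)_+\le\mathbb E(I-T)_+ . \tag{3}$$

*Stops before the first hit.* Put $\pi=\mathbb P(T<I)$. These stops always fail, so $\pi\le R(T)$. Condition on the random draws of the rule. Let $j_0$ be the first checkpoint below $n$ at which it stops if it has seen no hit, with $j_0=n$ if there is none. Then $T<I$ exactly when $I>j_0$, and in that case $T=j_0$. The truncated geometric law satisfies $h\,\mathbb E(I-j_0)_+\le\mathbb P(I>j_0)$. Averaging over the draws and using (3),
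$$h\,\mathbb E(T-I)_+\le\pi . \tag{4}$$

*Stops at or after the first hit.* Condition on the draws again. For $i\le j_0$, let $i+w_i$ be the stopping checkpoint on the trajectory with $I=Y=i$. On type $i$, the rule stops at $i+w_i$ unless it has seen a second hit by then. By (2), it fails on this type with probability at least $h\nu_i-hw_i$. Its expected wait $T-I$ on this type is at least $(1-\eta)w_i$, because $\mathbb P(Y=i\mid I=i)\ge1-\eta$.

Averaging over types and draws, and using (4) and $h\nu_I\le\eta$, we obtain
$$\begin{aligned}
R(T)&\ge\pi+h\,\mathbb E\big[\nu_I\mathbf 1\{T\ge I\}\big]-\frac{h\,\mathbb E(T-I)_+}{1-\eta}\\
&\ge\pi+h\,\mathbb E\nu_I-\eta\pi-\frac{\pi}{1-\eta}\ \ge\ h\,\mathbb E\nu_I-3\eta R(T).
\end{aligned}$$

*The limit.* As $\varepsilon\to0$, we have $\eta\to0$ and
$$\mathbb E\nu_I\ge M\sum_{i<n}h(1-h)^{i/2}-2\ \longrightarrow\ 2M(1-e^{-\Lambda/2})-2 .$$
Hence $R(T)\ge\big(1-e^{-\Lambda/2}-1/M-o(1)\big)\sqrt{8\varepsilon}$. None of these estimates involves $\rho$, and $M$ and $\Lambda$ are arbitrary. ∎

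For $\rho=1$, the construction can use $g_j=j+1$, so its horizon is $O(\varepsilon^{-1/2})$ for fixed $M$ and $\Lambda$. For fixed $\rho>1$, its horizon is exponential in $\varepsilon^{-1/2}$, and this cannot be avoided. Indeed, group the checkpoints by the ranges $[g_0\rho^i,g_0\rho^{i+1})$, and take the minimum of the rules $T_j$ over the last checkpoint $j$ of each group. This rule has slowdown at most $\rho$ over all percentiles and risk at most $\varepsilon\big(1+\log_\rho(g_{J-1}/g_0)\big)$.

## V. Moments and Tail Means

Moments vary more smoothly than percentiles, so they need much less risk. The trade-off for a nonempty set $\Pi\subseteq[1,\infty]$ of moments depends on how widely their reciprocals can be spread. For an integer $m\ge1$, define
$$\gamma_m(\Pi)=\sup_{p_0<\dots<p_m\text{ in }\Pi}\ \left(2\sum_{i=1}^m\frac1{1/p_{i-1}-1/p_i}\right)^{-1},$$
with $\gamma_m(\Pi)=0$ if $|\Pi|\le m$. We write $\Psi_\Pi$ for the family of norms $\|\cdot\|_p$ with $p\in\Pi$.

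**Theorem 2 (Any set of moments).** Let $\gamma=\gamma_m(\Pi)$.

(a) If $m<A\le1/\varepsilon$, then $\Psi_\Pi(\varepsilon,A)\le\big((A-m)\varepsilon\big)^{-\gamma}$.

(b) If $1\le A<m+1$, then $\Psi_\Pi(\varepsilon,A)\ge\frac1{10}\big(1-\frac A{m+1}\big)(2\varepsilon)^{-\gamma}$. This remains true if the rule of risk $A\varepsilon$ need not be monotone.

Hence $\Psi_\Pi(\varepsilon,A)=\Theta(\varepsilon^{-\gamma_m(\Pi)})$ for every fixed $A\in(m,m+1)$.

For all real $p$, equal spacing of the reciprocals is optimal by the Cauchy–Schwarz inequality, so $\gamma_m([1,\infty])=1/(2m^2)$. The best slowdown is thus of order $\varepsilon^{-1/2}$ for $1<A<2$, of order $\varepsilon^{-1/8}$ for $2<A<3$, and of order $\varepsilon^{-1/18}$ for $3<A<4$. The mean and the root mean square alone give $\gamma_1(\{1,2\})=1/4$.

### A. Choosing the moments to optimize

We will optimize $m$ moments and control the others by convexity. The class optimum is a minimum over rules, so it need not inherit this convexity. The following lemma assumes nothing about it, and chooses the moments from its values.

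**Lemma 3 (Interpolation).** Let $\Pi$ be finite and $U=\{1/p:p\in\Pi\}$. Let $F:U\to\mathbb R$ be any function, and let $L>0$. There is a nonempty $V\subseteq U$ with $|V|\le m$ and the following property. Every affine function $\ell$ with slope in $[-L,0]$ and $\ell\le F$ on $V$ satisfies $\ell\le F+L\gamma_m(\Pi)$ on $U$.

*Proof.* Put $s=L\gamma_m(\Pi)$. Let $\check F$ be the greatest convex minorant of $F$, and let $U'$ be the set of points of $U$ at which $\check F=F$. For affine $\ell$, define
$$C_\ell=\{u\in U':\ell(u)>F(u)\}.$$
This is an interval of the ordered set $U'$, because $\ell-\check F$ is concave. Every maximizer of $\ell-F$ over $U$ lies in $U'$, because a translate of $\ell$ is an affine minorant of $F$ that touches it there.

Call $\ell$ *bad* if its slope lies in $[-L,0]$ and $\max_U(\ell-F)>s$. The interval of a bad function contains a point at which $\ell>F+s$.

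Suppose that bad functions $\ell_0,\dots,\ell_m$ have pairwise disjoint intervals. Choose such a point $u_i$ in each interval, and order them so that $u_0>\dots>u_m$. Disjointness gives
$$\ell_i(u_i)>\ell_{i-1}(u_i)+s,\qquad \ell_{i-1}(u_{i-1})>\ell_i(u_{i-1})+s .$$
The slope of $\ell_{i-1}$ therefore exceeds that of $\ell_i$ by more than $2s/(u_{i-1}-u_i)$. Summing over $i$ gives
$$L>2s\sum_{i=1}^m\frac1{u_{i-1}-u_i}\ge L,$$
where the second inequality is the definition of $\gamma_m$. This is a contradiction.

So at most $m$ intervals of bad functions are pairwise disjoint. Repeatedly select the smallest right endpoint among those intervals that contain no selected point. The intervals that supply the points are disjoint, so at most $m$ points are selected. Let $V$ be this set, or any single point if no function is bad. Every bad function exceeds $F$ somewhere on $V$, which proves the lemma. ∎

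*Proof of Theorem 2(a).* First let $\Pi$ be finite. Put $\sigma=(A-m)\varepsilon<1$ and $L=\ln(1/\sigma)$. Apply Lemma 3 to $F(u)=\ln\mathrm{OPT}_{\|\cdot\|_{1/u}}$, and let $T^0$ be the minimum of the optimal rules for the points of $V$.

Let $D$ be the first $j$ with $\mathbb P(T^0>j)\le\sigma$, and let $T=\min(T^0,D)$. By Lemma 1, $T$ is monotone and $R(T)\le m\varepsilon+\sigma=A\varepsilon$. By the choice of $D$, the cost $g_T$ takes its largest value $g_D$ with probability at least $\sigma$.

Let $G(u)=\ln\|g_T\|_{1/u}$ for $u\in[0,1]$. This function is nonincreasing, and it is convex by Hölder's inequality. The mass at $g_D$ gives $G(u)\ge G(0)-Lu$. Hence $G$ has, at every point, a supporting line $\ell$ with slope in $[-L,0]$. On $V$ we have $\ell\le G\le F$, because $T$ stops no later than each selected rule. Applying Lemma 3 to the supporting line at $u\in U$ gives $G(u)\le F(u)+L\gamma$. The slowdown is thus at most $\sigma^{-\gamma}$.

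Now let $\Pi$ be infinite. For each $p\in\Pi$, the monotone rules of risk at most $A\varepsilon$ that meet the bound at $p$ form a compact set. Any finitely many of these sets intersect, since $\gamma_m$ does not grow when $\Pi$ shrinks. Hence all of them intersect. ∎

### B. A matching family of workloads

The obstruction in Lemma 3 is a set of $m+1$ lines, each of which lies well above the others somewhere. We turn each line into a query type. Every type dominates one statistic, and stopping any one type early takes the whole risk $\varepsilon$.

**Lemma 4 (Separated types).** Let $\theta\ge2$, $t_{-1}=1$ and $t_i\ge\theta t_{i-1}$ for $0\le i\le m$. Let $I$ take the values $0,\dots,m$ with probabilities $\mu_i\ge\varepsilon$. Let $N_0,\dots,N_m$ be $L_p$ norms or tail means, and suppose that
$$H_{il}:=N_i\big(t_l\mathbf 1\{I=l\}\big)\le\theta^{-|i-l|}H_{ii}\quad\text{for all }i,l. \tag{5}$$
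Then there is a workload with $m+2$ checkpoints on which every rule of risk at most $A\varepsilon<(m+1)\varepsilon$ has slowdown at least $\frac\theta{10}\big(1-\frac A{m+1}\big)$ over $N_0,\dots,N_m$.

*Proof.* Apply Lemma 2 with $g_j=\lceil t_{j-1}\rceil$, with $\mathbb P(I=i,Y=i+1)=\varepsilon$ for each $i$, and with $Y=I$ otherwise. The rule $E_i$ has risk $\varepsilon$ and cost at most
$$2t_{i-1}\mathbf 1\{I=i\}+2\sum_{l\ne i}t_l\mathbf 1\{I=l\}.$$
Norms and tail means are monotone, homogeneous and subadditive, so (5) gives
$$\mathrm{OPT}_{N_i}\le2\Big(\frac1\theta+\frac2{\theta-1}\Big)H_{ii}\le\frac{10}\theta H_{ii}.$$

For any rule $T$, put $x_i=\mathbb P(T\le i\mid I=i)$. Up to checkpoint $i$, the trajectory of type $i$ does not depend on $Y$. Hence $R(T)\ge\varepsilon\sum_ix_i$, and some $i$ has $x_i\le A/(m+1)$.

On a fraction $1-x_i$ of this type, the rule pays at least $t_i$. For an event of probability $\mu>0$, the indicator has $L_p$ norm $\mu^{1/p}$ and tail mean $\min(1,\mu/\alpha)$. In both cases it follows that $N_i(g_T)\ge(1-x_i)H_{ii}$. ∎

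*Proof of Theorem 2(b).* A workload with one checkpoint has slowdown 1, which covers the case $|\Pi|\le m$. Otherwise take $p_0<\dots<p_m$ in $\Pi$, and put
$$u_i=1/p_i,\qquad\delta_i=u_{i-1}-u_i,\qquad\gamma'=\Big(2\sum_{i=1}^m1/\delta_i\Big)^{-1},\qquad\theta=(2\varepsilon)^{-\gamma'}.$$
It suffices to prove the bound with $\gamma'$ in place of $\gamma$. The one-checkpoint workload covers $\theta<2$, so let $\theta\ge2$. Define
$$\omega_0=1,\quad t_0=\theta,\qquad \omega_i=\omega_{i-1}\theta^{-2/\delta_i},\quad t_i=t_{i-1}\theta^{1+2u_i/\delta_i}. \tag{6}$$
Since $\delta_i\le1$, we have $\sum_l\omega_l\le4/3$. Also $\omega_m=\theta^{-1/\gamma'}=2\varepsilon$. The probabilities $\mu_i=\omega_i/\sum_l\omega_l$ are therefore at least $\varepsilon$.

Let $N_i=\|\cdot\|_{p_i}$, so that $H_{il}=t_l\mu_l^{u_i}$. By (6),
$$H_{il}/H_{i,l-1}=\theta^{\,1+2(u_l-u_i)/\delta_l}.$$
For $l\le i$ we have $u_i\le u_l$, and the ratio is at least $\theta$. For $l>i$ we have $u_i\ge u_{l-1}$, and the ratio is at most $1/\theta$. This proves (5), and Lemma 4 gives the bound. ∎

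These workloads have a polynomial horizon, since $t_m\le\theta^{m+1}/\omega_m\le(2\varepsilon)^{-2}$.

### C. Tail means and constant slowdown

Tail means lack the convexity used above. For them a fixed geometric grid is optimal, and the exponent falls more slowly with the risk.

**Proposition 2 (Tail means).** Both bounds of Theorem 2 hold for the family of all tail means, with $\gamma=1/(2m)$.

*Proof.* For the upper bound, put $\sigma=(A-m)\varepsilon$ and $\rho=\sigma^{-1/(2m)}$. Take the minimum of the optimal rules for $\alpha_i=\rho^{-(2i-1)}$, $1\le i\le m$, and cap it as in the proof of Theorem 2(a).

For every rule, $\mathrm{TM}_\alpha$ is nonincreasing in $\alpha$ and $\alpha\,\mathrm{TM}_\alpha$ is nondecreasing. The class optimum inherits both properties. Every $\alpha\in[\sigma,1]$ lies within a factor $\rho$ of some $\alpha_i$, so the slowdown at $\alpha$ is at most $\rho$. As $\alpha$ falls below $\sigma$, the tail mean of the capped rule stays constant and the optimum cannot decrease.

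For the lower bound, put $\theta=(2\varepsilon)^{-1/(2m)}$, and assume $\theta\ge2$ as before. Take $t_i=\theta^{i+1}$, $\mu_i$ proportional to $\theta^{-2i}$, and $N_i=\mathrm{TM}_{\mu_i}$. Then $\mu_i\ge\varepsilon$ and
$$H_{il}=t_l\min(1,\mu_l/\mu_i)=\theta^{-|i-l|}t_i,$$
so Lemma 4 applies. ∎

Solving for the risk gives the middle rows of Table I.

**Corollary 1 (Constant slowdown).** Fix $\rho>1$. As $\varepsilon\to0$, the least risk that guarantees slowdown at most $\rho$ on every workload is $\Theta(\varepsilon\log^{c}(1/\varepsilon))$. Here $c=1/3$ for all integer $p$, $c=1/2$ for all real $p\ge1$, and $c=1$ for all tail means.

*Proof.* The exponents for real $p$ and for tail means are $1/(2m^2)$ and $1/(2m)$. For integer $p$, we claim that
$$\frac1{4m^3}\le\gamma_m(\mathbb N)\le\frac4{m^3}.$$
The choice $p_i=i+1$ gives $\sum_i1/\delta_i=\sum_{i=1}^mi(i+1)\le2m^3$. Conversely, every choice has $p_i\ge i+1$, so its last $\lceil m/2\rceil$ gaps $\delta_i$ sum to at most $2/m$. By the Cauchy–Schwarz inequality, their reciprocals sum to at least $m^3/8$.

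Write $\gamma_m$ for the exponent of the family. For sufficiency, take $A=m+1$ with the least $m$ such that $\varepsilon^{-\gamma_m}\le\rho$. For necessity, take $A=(m+1)/2$ with the largest $m$ such that $(2\varepsilon)^{-\gamma_m}>20\rho$. Both values of $m$ have order $\log^c(1/\varepsilon)$. ∎

### D. A consequence for clustering

Opening the union of two sets of centers takes the minimum of their distances and at most adds their sizes. This is the closure property of Lemma 1, so the proof of Theorem 2 carries over. Consider $n$ clients in a metric space, where several clients may share a location and centers are opened at clients.

**Corollary 2 (All $\ell_p$ norms).** Fix $\rho>1$, and let $k\ge2$ and $n/k\to\infty$. Consider the worst-case number of centers needed to be within a factor $\rho$ of the best $k$ centers in every $\ell_p$ norm of the client distances. It is $\Theta(k\log^{1/2}(n/k))$ for real $p\ge1$ and $\Theta(k\log^{1/3}(n/k))$ for integer $p$.

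*Proof.* For the upper bound, we may assume that the optima are positive. We may also take $\Pi$ finite, since there are finitely many sets of centers. Normalize the norms by drawing a uniformly random client. Apply Lemma 3 to the logarithms of the optima with $L=\ln(n/k)$, and open the optimal centers for each point of $V$. Let $Z$ be the resulting distance of a random client, and let $D$ be the $k$-th largest distance.

Open the $k$ farthest clients as well. The distances are now at most $\min(Z,D)$, which takes its largest value with probability at least $k/n$. If $D=0$, we are done. Otherwise the supporting-line argument of Theorem 2(a) applies to $\min(Z,D)$. It gives ratio $(n/k)^{\gamma_m(\Pi)}$ with $(m+1)k$ centers, and we choose $m$ as in Corollary 1.

For the lower bound, use (6) with $\theta=17\rho$. Take $u_i=1-i/(m+1)$ for real $p$ and $p_i=i+1$ for integer $p$. Build a star with $k-1$ leaves of each type $i$. Such a leaf lies at distance $t_i$ from the hub and holds $\lceil\omega_i/\omega_m\rceil$ clients. Put the remaining clients, at least one, at the hub. This is possible if $3k\theta^{1/\gamma'}\le n$, which allows $m$ of the claimed order.

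Put $H_i=t_i\big((k-1)\omega_i/\omega_m\big)^{u_i}$. By (5), opening the hub and the leaves of type $i$ has $\ell_{p_i}$ cost at most $4H_i/(\theta-1)\le8H_i/\theta$. A set of at most $(m+1)(k-1)/2$ centers misses at least half of the leaves of some type $i$, so its $\ell_{p_i}$ cost is at least $H_i/2$. The ratio is at least $\theta/16>\rho$. ∎

## VI. Conclusion

A guarantee on the mean cost of early termination does not extend to the rest of the cost distribution at the same risk. In the worst case, matching every percentile takes risk $(1+o(1))\sqrt{8\varepsilon}$, whereas a constant slowdown in every $L_p$ norm takes risk of order $\varepsilon\sqrt{\log(1/\varepsilon)}$. Monotone rules attain these bounds, and on the hard workloads no rule that reads the trajectory does better.

Our constructions use the query distribution and count visits, so their sample complexity and their wall-clock behavior remain to be studied. At integer risk multiples, our upper and lower bounds for moments and tail means need not meet, and we leave that case open.
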